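# Exact Worst-Case Bounds for the Proximal Gradient Algorithm with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst case of the proximal gradient algorithm on convex composite problems when the gradient and the proximal step are both inexact. For stepsize $1/L$ and arbitrary error tolerances, we find the exact worst-case value of the mean objective gap, of the gap at the last iterate, and of every mean with nondecreasing weights. The value is computed from the tolerances by an isotonic regression and is attained by an explicit problem. At the averaged iterate, which is the subject of the bounds of Schmidt, Le Roux and Bach and of Hamadouche, Wu, Wallace and Mota, our bound is always within a factor of two of the worst case. It is asymptotically exact for nonincreasing tolerances, and exact in closed form under simple conditions. For constant tolerances it divides the leading term of the classical bound by 16. The result extends to biased random errors.

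**Key words.** Convex optimization, proximal gradient, inexact computation, worst-case analysis

## 1. Introduction

Regularized regression, constrained control and many other tasks lead to the composite problem

$$\min_{x\in\mathbb R^n}\ f(x):=g(x)+h(x), \tag{1.1}$$

where $g$ is convex with an $L$-Lipschitz gradient and $h$ is closed, proper and convex. The proximal gradient algorithm needs one gradient of $g$ and one proximal step on $h$ per iteration. In practice the gradient is rounded and the proximal subproblem is stopped early. Upper bounds on the resulting loss have been known since [11]. This paper asks how large the loss can actually be.

### 1.1. Problem statement

Fix a horizon $N$, stepsizes $s_k>0$, and tolerances $\delta_k,\varepsilon_k\ge0$. At iteration $k=1,\dots,N$, the algorithm incurs a gradient error $e^k$ and approximately minimizes

$$\Phi_k(x):=h(x)+\big(\nabla g(x^{k-1})+e^k\big)^\top(x-x^{k-1})+\frac1{2s_k}\|x-x^{k-1}\|^2 ,$$

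where $\|\cdot\|$ is the Euclidean norm. We assume only that

$$\|e^k\|\le\delta_k,\qquad \Phi_k(x^k)\le\min_x\Phi_k(x)+\varepsilon_k . \tag{1.2}$$

This scaling of $\varepsilon_k$ is the one used in [11] and in the proofs of [7]. The two tolerances will enter our results only through

$$b_k:=\delta_k+\eta_k,\qquad\text{where }\ \eta_k:=\sqrt{2\varepsilon_k/s_k}.$$

Let $R$ bound the distance from $x^0$ to a solution, and let $f^\star$ be the optimal value. We seek *the smallest guarantee on the objective that follows from $R$, the stepsizes and the tolerances*.

### 1.2. Our approach

The analyses in [7, 11] compare every iterate with a fixed solution. We use moving comparison points, a device due to Zamani and Glineur [15], with two changes. First, the speed of these points depends on the tolerances, through the multipliers of an isotonic regression. Second, $g$ and $h$ have different comparison points, which keeps the argument exact for averages. The same regression gives the slopes of a worst-case problem.

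### 1.3. Contributions

- We prove a bound for arbitrary tolerances that can be evaluated before the run (Theorem 1). It requires neither summable errors nor bounded iterates.
- We show that the bound is attained for every tolerance sequence when $s_k\equiv1/L$ (Theorem 2).
- We derive closed forms for the averaged iterate and the last iterate, and a necessary and sufficient condition for worst-case ergodic convergence (Corollaries 1 and 2).
- We obtain the exact worst-case expectation for random errors with prescribed second moments (Theorem 3).

### 1.4. Organization

Section 2 discusses earlier work. Section 3 states the results and Section 4 proves them, using two elementary lemmas from the appendix. Section 5 gives examples and Section 6 lists what remains open.

## 2. Related Work

### 2.1. Error-free proximal gradient

For a constant stepsize $s\le1/L$, the textbook guarantee is $f(x^N)-f^\star\le R^2/(2sN)$ [3, Thm. 10.21]. The study of exact worst cases by performance estimation began with Drori and Teboulle [5] and was extended to composite problems in [12]. Teboulle and Vaisbourd [13] proved that the exact value for proximal gradient is $R^2/(4sN)$. This is the error-free case of our Corollary 2.

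### 2.2. Stochastic proximal gradient

Liu and Zhou [10] applied moving comparison points to stochastic composite problems. For conditionally unbiased gradient noise, the exact expected gap of the last iterate was found by Grimmer and Shen [6] when $h=0$, and by Condat and Richtárik [4] for general $h$ with exact proximal steps.

Our proofs share two ideas with [4, 6]. One is to follow a Moreau envelope whose parameter shrinks to zero at the horizon. The other is to build worst cases from separable Huber and absolute-value functions. In those papers the parameter is twice the sum of the remaining stepsizes, and each error contributes a separate term because it has zero mean. Under (1.2) the errors can reinforce one another, so the parameter must depend on them.

### 2.3. Approximate proximal gradient

For $s=1/L$ and $\bar x=\frac1N\sum_{k=1}^Nx^k$, Schmidt, Le Roux and Bach [11, Prop. 1] proved

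$$f(\bar x)-f^\star\le\frac1{2sN}\Big(R+2s\sum_kb_k+\sqrt{2s\textstyle\sum_k\varepsilon_k}\Big)^2 . \tag{2.1}$$

Hamadouche, Wu, Wallace and Mota [7, Thm. 1] bounded the same quantity using inner products between the errors and the vectors $x^\star-x^k$. These vectors are not known in advance. Their Corollary 1.1 estimates the inner products under further hypotheses on the run. After second-order error terms are discarded, it reads, up to indexing,

$$f(\bar x)-f^\star\lessapprox\frac1N\Big(\sum_k\varepsilon_k+R\sum_kb_k+\frac{R^2}{2s}\Big). \tag{2.2}$$

These two papers are the closest to ours. Neither gives a matching lower bound.

Related results treat other algorithms or error models. Barré, Taylor and Bach [2] compute worst cases of inexact proximal methods by semidefinite programming. Relative gradient errors are studied in [14], and accelerated methods with absolute errors in [9]. For Douglas–Rachford splitting, Liu and Hu [8, Cor. 6] prove a last-iterate bound that is attained when a single error is nonzero. Our inequality (3.5) has the same form. We know of no earlier formula for the exact worst case under (1.2).

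## 3. Main Results

### 3.1. Setup and assumptions

**Assumption 1 (Problem).** The function $h$ is closed, proper and convex. The function $g:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient. Problem (1.1) has a solution $x^\star$ with $\|x^0-x^\star\|\le R$, where $R>0$.

A *run* consists of such a problem, in any dimension, and iterates satisfying (1.2). Given weights $w_k$, we measure a run by

$$\mathcal G:=\sum_{k=1}^Nw_k\big(f(x^k)-f^\star\big),$$

and we write $\bar x:=\sum_kw_kx^k$. By convexity, $f(\bar x)-f^\star\le\mathcal G$.

**Assumption 2 (Weights and stepsizes).** We have $0\le w_1\le\dots\le w_N$, $\sum_kw_k=1$ and $0<s_k\le1/L$. Moreover, $s_{k+1}\le s_k$ whenever $k<N$ and $w_k>0$.

This covers uniform, suffix and polynomial averaging with nonincreasing stepsizes. It also covers the last iterate ($w_N=1$) with any stepsizes in $(0,1/L]$.

### 3.2. The worst-case value

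For $1\le k\le N$ let

$$\alpha_k:=\sum_{i=k}^Nw_i,\qquad a_k:=s_k\alpha_k,\qquad c_k:=a_kb_k .$$

Put $c_0:=R$ and $a_0=a_{N+1}=\alpha_{N+1}:=0$. For $0\le k\le N$ let $\omega_k:=a_k+a_{k+1}$, which is positive. Define

$$W:=\max_{0\le q_0\le q_1\le\dots\le q_N}\ \sum_{k=0}^N\Big(c_kq_k-\frac{\omega_k}2q_k^2\Big). \tag{3.1}$$

The objective is a strictly concave quadratic, so there is a unique maximizer $q$. It is the isotonic regression of the ratios $c_k/\omega_k$ with weights $\omega_k$, and the pool-adjacent-violators algorithm computes it [1]. With $q_{-1}:=0$, define

$$J:=\{k:q_k>q_{k-1}\},\qquad \Delta:=\frac12\sum_{k=1}^Na_k\big(q_k^2-q_{k-1}^2\big).$$

Part (a) of the next lemma is the usual optimality condition for isotonic regression. Part (b) supplies the parameters of our proofs.

**Lemma 1.** *Let Assumption 2 hold and let $R>0$.*

*(a) A feasible $q$ solves (3.1) if and only if the sums $T_k:=\sum_{i=k}^N(\omega_iq_i-c_i)$ are nonnegative and vanish wherever $q_k>q_{k-1}$. The solution satisfies $q_0>0$ and*

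$$2W=\sum_{k=0}^Nc_kq_k=\sum_{k=0}^N\omega_kq_k^2 . \tag{3.2}$$

*(b) For $0\le k\le N$ let $v_k:=c_k/q_k$ and $m_k:=\sum_{i=k+1}^N(2a_i-v_i)$. Then $m_0=v_0$. For $1\le k\le N$ we have $m_{k-1}\ge a_k$, with equality if $k\in J$. For $1\le k<N$,*

$$w_km_k\le\min\{s_k,s_{k+1}\}\,\alpha_k\alpha_{k+1}. \tag{3.3}$$

*Proof.* See Section 4.1.

### 3.3. Deterministic errors

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for arbitrary tolerances, every run satisfies*

$$f(\bar x)-f^\star\le\mathcal G\le W .$$

*Proof.* See Section 4.2.

The tolerances may be taken equal to the realized error sizes. Theorem 1 therefore applies to both the absolute and the relative error model of [7].

**Theorem 2 (Exactness).** *Let Assumption 2 hold, and fix $R>0$ and arbitrary tolerances.*

*(a) Suppose $s_i=1/L$ for all $i\in J\setminus\{0\}$, as is the case when $s_k\equiv1/L$. Then some run in dimension $|J|\le N+1$ has $\mathcal G=W$.*

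*(b) Without this condition on the stepsizes, some run in dimension $|J|$ has*

$$f(\bar x)-f^\star=\mathcal G=\frac{W^2}{W+\Delta}>\frac W2 .$$

*In particular, if $q$ is constant, a one-dimensional run attains equality throughout Theorem 1.*

*Proof.* See Section 4.3.

For a constant stepsize $s$, part (a) applies with $L=1/s$. Hence $W$ is the smallest bound on $\mathcal G$ that depends only on $s$, $R$, the weights and the tolerances.

We now specialize to the setting of [7, Thm. 1] and [11, Prop. 1].

**Corollary 1 (Averaged iterate).** *Let $s_k\equiv s\le1/L$ and $w_k\equiv1/N$. Let $V_N$ be the supremum of $f(\bar x)-f^\star$ over all runs, and put*

$$B_N:=\frac1{2s(N+1)}\Big(R+s\sum_{k=1}^N\frac{N+1-k}N\,b_k\Big)^2 . \tag{3.4}$$

*(a) For arbitrary tolerances, $\ \frac12B_N\le V_N\le\frac1{2sN}\big(R+s\sum_kb_k\big)^2$.*

*(b) If $b_k$ is nonincreasing, then $\ \frac{N+1}{N+5}B_N\le V_N\le\frac{N+5}{N+1}B_N$.*

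*(c) We have $V_N=B_N$ in each of the following cases:*

- *(i) $b_k$ is nonincreasing and $R\ge s\sum_k\frac{N+1-k}Nb_k$;*
- *(ii) $\sqrt k\,b_k$ is nonincreasing, $R\ge sb_1$ and $N\ge7$.*

*Proof.* See Section 4.4.

Part (a) already removes the factor 2 and the square-root term from (2.1). Formula (3.4) goes further and weights each error by the fraction of iterates it affects. For $b_k\equiv b>0$, part (b) gives $V_N\sim sNb^2/8$, whereas (2.1) is asymptotic to $2sNb^2$.

Now fix an infinite tolerance sequence. Part (a) and the inequality $B_{2N}\ge s\big(\sum_{k\le N}b_k\big)^2/(16N+8)$ give

$$V_N\to0\iff\sum_{k\le N}b_k=o(\sqrt N),\qquad\quad V_N=O(1/N)\iff\sum_kb_k<\infty .$$

Thus every power law $b_k=bk^{-p}$ for which $V_N\to0$ satisfies the decay condition in (c)(ii).

For $\delta_k=\delta/k$ and $\varepsilon_k=0$, part (b) gives $V_N\sim s\delta^2\log^2N/(2N)$. The approximation (2.2) suggests the rate $O(\log N/N)$ here, and suggests that partial sums of order $o(N)$ are enough for convergence. Neither conclusion holds uniformly over the problem class.

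**Corollary 2 (Last iterate).** *Let $s_k\equiv s=1/L$ and $w_N=1$. The maximum of $f(x^N)-f^\star$ over all runs equals $W$, and*

$$W\le\frac1{2s}\Big(\frac R{\sqrt{2N}}+\sum_{k=1}^N\frac{sb_k}{\sqrt{2(N-k)+1}}\Big)^2 . \tag{3.5}$$

*If $b_k$ is nonincreasing and $B'_N:=(R+s\sum_kb_k)^2/(4sN)$, then $B'_N\le W\le(1+2/N)B'_N$. If also $R\ge s\sum_kb_k$, then $W=B'_N$.*

*Proof.* See Section 4.4.

### 3.4. Random errors

Let the errors now be random, and write $\tilde\varepsilon_k:=\Phi_k(x^k)-\min\Phi_k$. We assume neither independence nor zero mean.

**Theorem 3 (Random errors).** *Let Assumptions 1 and 2 hold, with deterministic weights and stepsizes. Replace (1.2) by $\mathbb E\|e^k\|^2\le\delta_k^2$ and $\mathbb E\tilde\varepsilon_k\le\varepsilon_k$. Then $\mathbb E\,\mathcal G\le W$. This bound is attained under the stepsize condition of Theorem 2(a).*

*Proof.* See Section 4.5.

## 4. Proofs

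### 4.1. Proof of Lemma 1

(a) Take the increments $q_k-q_{k-1}\ge0$ as variables. The derivative of the objective with respect to the $k$th increment is $-T_k$. Since the objective is concave, the stated conditions are necessary and sufficient. They imply

$$0=\sum_k(q_k-q_{k-1})T_k=\sum_kq_k(\omega_kq_k-c_k),$$

which gives (3.2).

Set $T_{N+1}:=0$. If $q_0=0$, let $j\ge1$ be the least element of $J\cup\{N+1\}$. Then $T_0=T_0-T_j=-\sum_{i<j}c_i\le-R<0$, a contradiction. Hence $q_0>0$, that is, $0\in J$.

(b) Let $\nu_k:=\sum_{i=k}^N(\omega_i-v_i)$ and $\nu_{N+1}:=0$. Given $k$, let $j$ be the least element of $J\cup\{N+1\}$ larger than $k$. Since $q$ is constant on $\{k,\dots,j-1\}$,

$$T_k=T_k-T_j=q_k(\nu_k-\nu_j).$$

Backward induction shows that $\nu_k=0$ on $J$, and then $\nu_k=T_k/q_k\ge0$ for all $k$. By definition, $\nu_0=m_0-v_0$ and $\nu_k=m_{k-1}-a_k$ for $k\ge1$. This proves every claim except (3.3).

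Inequality (3.3) is trivial if $w_k=0$. Otherwise Assumption 2 gives $s_k\ge s_{k+1}\ge\dots\ge s_N$, so $m_k\le2s_{k+1}\sum_{i>k}\alpha_i$. For $i>k$ we have $2w_k\le w_{i-1}+w_i=\alpha_{i-1}-\alpha_{i+1}$. Therefore

$$w_km_k\le s_{k+1}\sum_{i=k+1}^N(\alpha_{i-1}\alpha_i-\alpha_i\alpha_{i+1})=s_{k+1}\alpha_k\alpha_{k+1}.\qquad\square$$

### 4.2. Proof of Theorem 1

**Step 1: comparison points.** Set $w_0:=0$, $\alpha_0:=1$, $y^0=z^0:=x^\star$ and $p^0:=(x^0-x^\star)/m_0$. For $k=1,\dots,N$ define

$$p^k:=\frac{\alpha_k(x^k-z^{k-1})}{m_k+a_k},\qquad y^k:=z^{k-1}+s_kp^k,\qquad z^k:=x^k-\frac{m_k}{\alpha_{k+1}}p^k\quad(k<N).$$

The formula for $z^k$ also holds at $k=0$. Moreover,

$$y^k=x^k-\frac{m_k}{\alpha_k}p^k\qquad(0\le k\le N), \tag{4.1}$$

so $y^N=x^N$ because $m_N=0$. For $1\le k<N$, substitution gives

$$z^k=(1-\mu_k)z^{k-1}+\mu_kx^k,\qquad \mu_k:=\frac{a_k\alpha_{k+1}-w_km_k}{\alpha_{k+1}(m_k+a_k)} .$$

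By (3.3) and $m_k\ge0$, we have $\mu_k\in[0,1]$. Hence every $z^k$ lies in $\operatorname{dom}h$. Since $w_k+\alpha_{k+1}\mu_k=a_k\alpha_k/(m_k+a_k)$, convexity gives

$$w_kh(x^k)+\alpha_{k+1}h(z^k)-\alpha_kh(z^{k-1})\le\frac{a_k\alpha_k}{m_k+a_k}\big(h(x^k)-h(z^{k-1})\big). \tag{4.2}$$

We read $\alpha_{N+1}h(z^N)$ as zero. Then (4.2) also holds for $k=N$, with equality.

**Step 2: the potential.** For $0\le k\le N$ let

$$E_k:=\sum_{i=1}^{k-1}w_ig(x^i)+\alpha_kg(y^k)+\sum_{i=1}^kw_ih(x^i)+\alpha_{k+1}h(z^k)+\frac{m_k}2\|p^k\|^2 .$$

Using $m_0=R/q_0$, we have

$$E_N=f^\star+\mathcal G,\qquad E_0=f^\star+\frac{\|x^0-x^\star\|^2}{2m_0}\le f^\star+\frac{c_0q_0}2 .$$

By (3.2), it suffices to prove

$$E_k-E_{k-1}\le\tfrac12c_kq_k\qquad(1\le k\le N). \tag{4.3}$$

Fix $k$. Write $s,\alpha,a,m,p$ for the quantities with index $k$. Put $m':=m_{k-1}$, $p':=p^{k-1}$ and $u:=x^{k-1}$. Step 1 gives

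$$\alpha_{k-1}(y^{k-1}-u)=-m'p',\qquad\alpha(y^k-u)=ap-m'p',\qquad\alpha(x^k-u)=(m+a)p-m'p' . \tag{4.4}$$

**Step 3: the smooth part.** Let $D(y):=g(y)-g(u)-\nabla g(u)^\top(y-u)$, and set

$$\lambda:=\frac{(m'-a)\alpha_{k-1}}{m'\alpha},\qquad\hat y:=u+\lambda(y^{k-1}-u).$$

Lemma 1 gives $\lambda\ge0$. The inequality $\lambda\le1$ is equivalent to $w_{k-1}m_{k-1}\le s_k\alpha_{k-1}\alpha_k$. This is trivial for $k=1$ and follows from (3.3) otherwise. As $D$ is convex and $D(u)=0$, we get $D(\hat y)\le\lambda D(y^{k-1})$.

By (4.4), $y^k-\hat y=s(p-p')$. Lemma 2 in the appendix therefore yields

$$\sqrt{\alpha D(y^k)}\le\sqrt{1-\frac a{m'}}\,\sqrt{\alpha_{k-1}D(y^{k-1})}+\sqrt{\frac a{m'}}\,\sqrt{\frac{m'}2}\,\|p-p'\| .$$

By Cauchy–Schwarz,

$$\alpha D(y^k)\le\alpha_{k-1}D(y^{k-1})+\frac{m'}2\|p-p'\|^2 .$$

We restore the affine part of $g$, using (4.4) and $\alpha_{k-1}=w_{k-1}+\alpha$:

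$$w_{k-1}g(u)+\alpha g(y^k)-\alpha_{k-1}g(y^{k-1})\le a\nabla g(u)^\top p+\frac{m'}2\|p-p'\|^2 . \tag{4.5}$$

**Step 4: the nonsmooth part.** Let $0<\rho\le m+a$. Apply Lemma 3 in the appendix with $z=z^{k-1}$ and $t=\rho/(m+a)$, and insert the result into (4.2). Using $x^k-z^{k-1}=(m+a)p/\alpha$, the identity $\varepsilon_k=s\eta_k^2/2$, and (4.4), we obtain

$$\begin{aligned}w_kh(x^k)+\alpha_{k+1}h(z^k)-\alpha h(z^{k-1})\le{}&-a\big(\nabla g(u)+e^k\big)^\top p-(m+a)\|p\|^2\\&+m'p^\top p'+\frac{a^2\eta_k^2}{2\rho}+\frac\rho2\|p\|^2 .\end{aligned} \tag{4.6}$$

**Step 5: conclusion.** Add (4.5) and (4.6), and add $\frac m2\|p\|^2-\frac{m'}2\|p'\|^2$ to both sides. The left side becomes $E_k-E_{k-1}$. On the right, all terms containing $\nabla g(u)$ or $p'$ cancel. Since $m+2a-m'=v_k$,

$$E_k-E_{k-1}\le-a(e^k)^\top p-\frac{v_k-\rho}2\|p\|^2+\frac{a^2\eta_k^2}{2\rho}.$$

If $\eta_k>0$, choose $\rho=a\eta_k/q_k$. This is allowed, because $\rho\le v_k$ and $m'\ge a$ gives $v_k\le m+a$. If $\eta_k=0$, let $\rho\downarrow0$. In both cases $v_k-\rho$ becomes $a\delta_k/q_k$, and

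$$E_k-E_{k-1}\le a\delta_k\Big(\|p\|-\frac{\|p\|^2}{2q_k}\Big)+\frac{a\eta_kq_k}2\le\frac{a(\delta_k+\eta_k)q_k}2 .$$

This is (4.3). $\square$

### 4.3. Proof of Theorem 2

We work in $\mathbb R^J$, with coordinates indexed by $J$. Let $\gamma_i:=(q_i^2-q_{i-1}^2)^{1/2}$ for $i\in J$. Let $P^k$ have $i$th coordinate $\gamma_i$ if $i\le k$, and $0$ otherwise. Then

$$\|P^k\|=q_k,\qquad(P^k)^\top P^{k-1}=q_{k-1}^2 .$$

Both constructions have $x^\star=0$ and $f^\star=0$, and start at $x^0:=RP^0/q_0$.

**Step 1: a sign condition.** For $1\le i\le k\le N$ let $S_{i,k}:=\sum_{j=i}^ks_j(b_j/q_j-1)$. The $j$th summand equals $(v_j-a_j)/\alpha_j=(m_j-m_{j-1}+a_j)/\alpha_j$. Regrouping gives

$$S_{i,k}=\frac{m_k}{\alpha_k}+\sum_{j=i}^{k-1}\frac{a_{j+1}\alpha_j-w_jm_j}{\alpha_j\alpha_{j+1}}-\frac{m_{i-1}-a_i}{\alpha_i}\ \ge\ -\frac{m_{i-1}-a_i}{\alpha_i},$$

where the inequality uses (3.3). Lemma 1(b), with $\alpha_1=1$ and $R=q_0m_0$, now gives

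$$S_{i,k}\ge0\quad(i\in J\setminus\{0\}),\qquad R+q_0S_{1,k}\ge0 . \tag{4.7}$$

**Step 2: realizing the errors.** Suppose a vector $\ell$ satisfies $h(x)\ge\ell^\top x$ for all $x$, with equality at the point

$$x^k=x^{k-1}-s_k\big(\nabla g(x^{k-1})+\ell\big)+s_kb_kP^k/q_k . \tag{4.8}$$

We claim that (1.2) holds with $e^k:=-\delta_kP^k/q_k$. Replacing $h(x)$ by $\ell^\top x$ in $\Phi_k$ gives a quadratic minorant with Hessian $I/s_k$ that agrees with $\Phi_k$ at $x^k$. Its minimizer lies at distance $s_k\eta_k$ from $x^k$. Hence $\Phi_k(x^k)-\min\Phi_k\le s_k\eta_k^2/2=\varepsilon_k$.

**Step 3: part (a).** Take $h(x):=\gamma_0|x_0|$ and $g(x):=\sum_{i\in J\setminus\{0\}}H_i(x_i)$, where

$$H_i(t):=\begin{cases}Lt^2/2,&|t|\le\gamma_i/L,\\ \gamma_i|t|-\gamma_i^2/(2L),&|t|\ge\gamma_i/L .\end{cases}$$

Assumption 1 holds. Define $x^k:=x^{k-1}-s_kP^{k-1}+s_kb_kP^k/q_k$.

By (4.7), $x^k_0=R+q_0S_{1,k}\ge0$. For $i\in J\setminus\{0\}$, we have $x^k_i=0$ when $k<i$, and

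$$x^k_i=\gamma_i(s_i+S_{i,k})\ge\gamma_i/L\qquad\text{when }k\ge i .$$

Consequently, for $0\le k\le N$,

$$\nabla g(x^k)+P^0=P^k,\qquad f(x^k)=(P^k)^\top x^k-\frac{q_k^2-q_0^2}{2L}.$$

The first identity shows that (4.8) holds with $\ell=P^0$, so these iterates form a run.

Next, $(P^k)^\top x^{k-1}=(P^{k-1})^\top x^{k-1}$, and for each $k\ge1$ either $q_k=q_{k-1}$ or $s_k=1/L$. Therefore

$$f(x^k)-f(x^{k-1})=s_k(b_kq_k-q_{k-1}^2)-\frac{q_k^2-q_{k-1}^2}{2L}=s_k\Big(b_kq_k-\frac{q_k^2+q_{k-1}^2}2\Big).$$

Since $f(x^0)=Rq_0$, summation by parts gives

$$\mathcal G=f(x^0)+\sum_{k=1}^N\alpha_k\big(f(x^k)-f(x^{k-1})\big)=\sum_{k=0}^N\Big(c_kq_k-\frac{\omega_k}2q_k^2\Big)=W .$$

**Step 4: part (b).** By (3.2),

$$W+\Delta=\sum_{k=1}^Na_kq_k^2,\qquad W-\Delta=\sum_{k=1}^Na_kq_{k-1}^2>0 .$$

Thus $\theta:=W/(W+\Delta)$ lies in $(\frac12,1]$. Take $g:=0$ and $h(x):=\theta\sum_{i\in J}\gamma_i|x_i|$, and define

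$$x^k:=x^{k-1}+s_k(b_k/q_k-\theta)P^k .$$

By (4.7) and $\theta\le1$, all coordinates of $x^k$ are nonnegative. Those with index $i>k$ vanish. Step 2 with $\ell=\theta P^k$ shows that this is a run.

The function $f$ is linear on the nonnegative orthant, so $f(\bar x)=\mathcal G$. Also $f(x^0)=\theta Rq_0$ and $f(x^k)-f(x^{k-1})=s_k(\theta b_kq_k-\theta^2q_k^2)$. Summing as before,

$$\mathcal G=2\theta W-\theta^2(W+\Delta)=\frac{W^2}{W+\Delta}.$$

If $q$ is constant, then $\Delta=0$ and $J=\{0\}$. $\square$

### 4.4. Proofs of Corollaries 1 and 2

Let $s_k\equiv s$, and define

$$A:=\sum_{k=1}^Na_k,\quad\bar b:=\frac1A\sum_{k=1}^Na_kb_k,\quad B:=\frac{(R+A\bar b)^2}{4A},\quad\Omega_k:=\sum_{i=k}^N\omega_i,\quad\tau_k:=\frac1{\Omega_k}\sum_{i=k}^Nc_i .$$

Note that $\Omega_0=2A$. We first prove three facts.

**(F1)** *We have $W\ge B$. If $\tau_k\le\tau_0$ for all $k$, then $q$ is constant and $W=B$.*

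The constant vector with entries $\tau_0$ gives the value $B$ in (3.1). For this vector $T_k=\Omega_k(\tau_0-\tau_k)$, so Lemma 1(a) applies.

**(F2)** *We have $\sqrt{2W}\le\sum_{k=0}^Nc_k/\sqrt{\Omega_k}$.*

Monotonicity of $q$ and (3.2) give $\Omega_kq_k^2\le2W$. Insert this into $2W=\sum_kc_kq_k$.

**(F3)** *If $b_k$ is nonincreasing, then $\Delta\le2sB/A$ and $W\le B+\Delta$. If also $R\ge A\bar b$, then $q$ is constant and $W=B$.*

For $k\ge1$ we have $\Omega_k\ge\sum_{i\ge k}a_i$, so $\tau_k\le\bar b$. If $R\ge A\bar b$, then $\tau_0\ge\bar b$ and (F1) applies.

If $q$ is constant, then $\Delta=0$. Otherwise $j:=\max J\ge1$, and $T_j=0$ gives $q_N=\tau_j\le\bar b$. Since $a_k\le s$ and $B\ge A\bar b^2/4$, we get $\Delta\le s\bar b^2/2\le2sB/A$.

Finally, let $\hat q:=\sum_{k\ge1}a_kq_k/A$, so that $\hat q\ge q_0$. Chebyshev's sum inequality for the oppositely ordered sequences $b_k$ and $q_k$, together with Jensen's inequality, gives

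$$W-\Delta=Rq_0+\sum_{k=1}^Na_k(b_kq_k-q_k^2)\le(R+A\bar b)\hat q-A\hat q^2\le B .$$

**Corollary 2.** Here $a_k=s$, $A=sN$, $B=B'_N$, and $\Omega_k=s(2(N-k)+1)$ for $k\ge1$. The claims follow from Theorems 1 and 2(a) and (F1)–(F3).

**Corollary 1.** Here $A=s(N+1)/2$ and $B=B_N$. For $k\ge1$ we have $\Omega_k=s(N+1-k)^2/N$, so $c_k/\sqrt{\Omega_k}=b_k\sqrt{s/N}$. Theorems 1 and 2(b) give

$$\frac W2\le\frac W{1+\Delta/W}\le V_N\le W .$$

With (F1)–(F3), this proves (a), (b) and (c)(i).

For (c)(ii), note that $\tau_1\le\bar b\le b_1\le R/s=c_0/\omega_0$, so $\tau_1\le\tau_0$. By (F1), it remains to show that $\tau_k\le\tau_1$ for $k\ge1$.

Write $b_k=\beta_k/\sqrt k$ with $\beta_k$ nonincreasing. Then $\tau_k$ is the product of two factors. The first is the value of $\tau_k$ for the sequence $k^{-1/2}$. The second is the mean of $\beta_k,\dots,\beta_N$ with weights $a_i/\sqrt i$, which is largest at $k=1$. We may therefore assume $b_k=k^{-1/2}$.

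Index backwards by $j=N+1-k$ and put

$$\sigma_j:=\frac{c_k}{\omega_k}=\frac j{(2j-1)\sqrt{N+1-j}},\qquad\text{so that}\qquad\frac{\sigma_{j+1}}{\sigma_j}=\Big(1-\frac1{j(2j+1)}\Big)\sqrt{1+\frac1{N-j}} .$$

This ratio increases with $j$. Hence $\sigma_j$ is first nonincreasing and then nondecreasing. The same holds for its running weighted means $\tau_N,\tau_{N-1},\dots,\tau_1$: a term that exceeds the preceding mean lies in the nondecreasing phase, so all later means increase. Thus $\max_{k\ge1}\tau_k=\max\{\tau_1,\tau_N\}$.

The inequality $\tau_1\ge\tau_N$ is the first of

$$U_N:=\sum_{k=1}^N\frac{N+1-k}{\sqrt k}\ge N^{3/2},\qquad U'_N:=\sum_{k=1}^N\frac1{\sqrt k}\ge\frac32\sqrt N .$$

Both hold for $N=7$, since $U_7>18.6>7^{3/2}$ and $U'_7>4>\frac32\sqrt7$. The second persists because $(N+1)^{-1/2}\ge\frac32(\sqrt{N+1}-\sqrt N)$. The first then persists because

$$U_{N+1}-U_N=U'_{N+1}\ge\tfrac32\sqrt{N+1}\ge(N+1)^{3/2}-N^{3/2}.\qquad\square$$

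### 4.5. Proof of Theorem 3

Let $\tilde c_0:=R$ and $\tilde c_k:=a_k\big(\|e^k\|+\sqrt{2\tilde\varepsilon_k/s_k}\big)$. Minkowski's inequality gives $\mathbb E\tilde c_k^2\le c_k^2$. In particular, $\tilde c_k=0$ almost surely when $v_k=0$.

Let $\tilde q$ solve (3.1) with $\tilde c$ in place of $c$, and set $\tilde q_{-1}:=0$. With the deterministic numbers $\nu_k\ge0$ of Section 4.1,

$$\sum_k(\omega_k-v_k)\tilde q_k^2=\sum_k\nu_k\big(\tilde q_k^2-\tilde q_{k-1}^2\big)\ge0 .$$

Applying Theorem 1 to each realization, we obtain almost surely

$$\mathcal G\le\sum_k\Big(\tilde c_k\tilde q_k-\frac{v_k}2\tilde q_k^2\Big)\le\sum_{k:\,v_k>0}\frac{\tilde c_k^2}{2v_k}.$$

The expectation of the right side is at most $\frac12\sum_kc_kq_k=W$. The deterministic run of Theorem 2(a) satisfies the moment conditions and attains $W$. $\square$

## 5. Examples

### 5.1. Constant tolerances

Let $b_k\equiv b>0$ and $s=1/L$. As long as $N+1\le2R/(sb)$, Corollary 1(c) gives

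$$V_N=\frac{R^2}{2s(N+1)}+\frac{Rb}2+\frac{sb^2(N+1)}8\le\frac{R^2}{2s(N+1)}+\frac34Rb .$$

In this range the exact value is smaller than even the approximation (2.2).

For the last iterate, Corollary 2 gives the closed form $B'_N$ when $R\ge Nsb$. When $sb/2\le R\le Nsb$, Lemma 1(a) is satisfied by $q_N=b$ and $q_0=\dots=q_{N-1}=\frac{R+(N-1)sb}{s(2N-1)}$. Then

$$W=\frac{\big(R+(N-1)sb\big)^2}{2s(2N-1)}+\frac{sb^2}2 .$$

The table evaluates these formulas for $L=R=1$, $\delta_k\equiv0.01$ and $\varepsilon_k\equiv0$.

| $N$ | Bound (2.1) | Approximation (2.2) | Exact, averaged iterate | Exact, last iterate |
|---|---|---|---|---|
| 9 | 0.0774 | 0.0656 | 0.0551 | 0.0330 |
| 99 | 0.0449 | 0.0151 | 0.0113 | 0.0100 |
| 199 | 0.0623 | 0.0125 | 0.0100 | 0.0112 |

### 5.2. A late error

Let $N=2$, $s=L=R=1$, $w=(\frac12,\frac12)$ and $b=(0,1)$. Then $c=(1,0,\frac12)$ and $\omega=(1,\frac32,\frac12)$. The regression gives $q=(\frac25,\frac25,1)$ and $W=\frac9{20}$.

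The run of Theorem 2(a) is two-dimensional. It visits $(1,0)$, $(\frac35,0)$ and $(\frac35,\frac{\sqrt{21}}5)$. The gaps at $x^1$ and $x^2$ are $\frac6{25}$ and $\frac{33}{50}$, and their mean is $\frac9{20}$.

## 6. Conclusions

For stepsize $1/L$ and arbitrary tolerances, (3.1) is the exact worst-case value of the mean objective gap and of the last-iterate gap of the approximate proximal gradient algorithm. For these measures, a proximal error $\varepsilon$ costs exactly as much as a gradient error of norm $\sqrt{2L\varepsilon}$. Under the conditions of Corollary 1(c), formula (3.4) is the exact worst case at the averaged iterate for every constant stepsize $s\le1/L$.

When $q$ is not constant, two quantities are determined only up to the factor $1+\Delta/W<2$: the worst case at the averaged iterate, and the worst case for a fixed $L$ with stepsizes below $1/L$. We have not treated the accelerated algorithm.

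## Appendix A. Auxiliary results

Both lemmas are standard in substance. We include proofs for completeness.

**Lemma 2.** *Let $D:\mathbb R^n\to[0,\infty)$ have a $(1/s)$-Lipschitz gradient. Then $\sqrt{D(y)}\le\sqrt{D(\hat y)}+\|y-\hat y\|/\sqrt{2s}$ for all $y,\hat y$.*

*Proof.* Lipschitz continuity of the gradient gives

$$D(y)\le D(\hat y)+\nabla D(\hat y)^\top(y-\hat y)+\frac{\|y-\hat y\|^2}{2s}.$$

Taking $y=\hat y-s\nabla D(\hat y)$ and using $D\ge0$ shows that $\|\nabla D(\hat y)\|^2\le2D(\hat y)/s$. For general $y$, the right side is therefore at most $\big(\sqrt{D(\hat y)}+\|y-\hat y\|/\sqrt{2s}\big)^2$. $\square$

**Lemma 3.** *Let $x^k$ satisfy (1.2), let $z\in\operatorname{dom}h$, and put $d:=x^k-z$. For every $t\in(0,1]$,*

$$h(x^k)-h(z)\le-\Big(\nabla g(x^{k-1})+e^k+\frac{x^k-x^{k-1}}{s_k}\Big)^{\!\top}d+\frac{\varepsilon_k}t+\frac t{2s_k}\|d\|^2 .$$

*Proof.* By (1.2), $\Phi_k(x^k)\le\Phi_k(x^k-td)+\varepsilon_k$. By convexity, $h(x^k-td)\le h(x^k)-t\big(h(x^k)-h(z)\big)$. Expand the quadratic part of $\Phi_k$, cancel common terms and divide by $t$. $\square$
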